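\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bb}{\mathbf b}
\newcommand{\ba}{\boldsymbol\alpha}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The exact tail condition for root-$n$ estimation of subexponential Wasserstein type costs on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the transport cost between two laws on $\R$ from $n$ paired observations, when only an upper bound $S$ on the tails is known. The cost is $\rho(|x-y|)$, where $\rho$ is convex and $\rho'/\rho$ eventually decreases to $0$. We determine the minimax rate up to constants, and we characterize the envelopes $S$ for which a $\sqrt n$-consistent estimator exists. For these envelopes an explicit estimator is asymptotically normal, provided the cost is $\mathcal C^1$ and the distribution functions are continuous and strictly increasing. For the others, every estimator fails to be $\sqrt n$-consistent at some fixed pair of laws with smooth positive densities. When $S=\rho^{-2}(\log\rho)^{-2\theta}$ at infinity, the central limit theorem of Berthet, Fort and Klein requires $\theta>1+\theta_1$, for an index $\theta_1$ of the cost, together with conditions on the densities. For their subexponential examples of costs, the exact condition on the tails alone is $\theta>\max(1/2,1-\theta_1)$.

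\noindent\textit{Keywords:} Wasserstein costs, minimax lower bounds, central limit theorem, tail envelopes, dependent samples.

\noindent\textit{MSC Classification:} 62G20, 62C20, 60F05, 49Q22.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

This article asks how heavy the tails of two laws on $\R$ may be if their transport cost is to be estimated at rate $\sqrt n$. The question comes from the central limit theorem (CLT) of Berthet, Fort and Klein \cite{BFK} for the empirical cost between two distinct laws. That theorem allows dependent samples, and costs $\rho(|x-y|)$ that grow faster than any power. Its main assumption, called $(CFG)$, is a lower bound on a hazard rate. It integrates to
\begin{equation}\label{tail}
\P(X>x)\le\frac{K}{\rho(x)^2(\log\rho(x))^{2\theta}}\quad\text{for large }x,
\end{equation}
and it is imposed with $\theta>1+\theta_1$. The index $\theta_1$ equals $0$, $\beta/(1+\beta)$ and $1$ respectively for the three examples of \cite{BFK},
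\begin{equation}\label{three}
x^p,\qquad \exp\big((\log(1+x))^{1+\beta}\big)-1,\qquad \exp(x^\gamma)-1 .
\end{equation}
It is suggested in \cite{BFK} that the following consequence of $(CFG)$ is nearly minimal:
\begin{equation}\label{L21}
\int^{\infty}\sqrt{\P(\rho(X)>x)}\,dx<\infty .
\end{equation}

We find out how far the tail condition can be relaxed when any estimator is allowed and nothing else is assumed. Take one of the costs \eqref{three}, with $\gamma<1$, and let both tails of both laws obey \eqref{tail}. We prove that a $\sqrt n$-consistent estimator exists if and only if
\[
\theta>\max(1/2,\,1-\theta_1).
\]
For power costs, the exponent of \cite{BFK} therefore cannot be improved by any estimator, although the limiting variance is finite for all $\theta>1/2$. For faster costs the threshold is below $1$, and \eqref{L21} is not needed. These facts follow from a formula for the minimax rate under a general tail envelope.

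Condition \eqref{L21} goes back to the study of $W_1(\F_n,F)$, see \cite{dBGM,BL}. The CLT of \cite{BFK} was extended in \cite{BF} to laws with close tails, still under $(CFG)$. For $\rho(x)=x^p$, $p>1$, and connected supports, moments of order $2p$ give a CLT centered at the expected empirical cost \cite{dBGL}. The results surveyed in \cite[Section 2.2]{survey} center it at the true cost under conditions on a density. Staudt and Hundrieser \cite{SH} obtain rates for general costs and independent samples, under moment assumptions that are sharp up to an arbitrarily small power. Our threshold lies inside this gap.

Minimax bounds for compactly supported laws are given in \cite{NWR,MNW,KW}. The closest minimax study is that of Tran \cite{Tran}, on sliced power costs over moment classes. At the critical moment order $2p$ it shows, with a law spread over many scales, that the empirical cost can have risk of order $\sqrt{\log n/n}$. To our knowledge, the minimax rate under a tail envelope, the criterion for root-$n$ estimation and their dependence on the growth of the cost are new.

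\subsection{Setting}

We observe i.i.d.\ pairs $(X_i,Y_i)_{i\le n}$ with law $\Pi$ and marginal distribution functions $F$ and $G$. The dependence within a pair is arbitrary. For a convex nondecreasing $\rho$, the optimal transport cost is, by \cite{CSS},
\[
W=W(F,G)=\int_0^1\rho\big(|F^{-1}(u)-G^{-1}(u)|\big)\,du .
\]
An estimator is any measurable function of the observations. The plug-in estimator is $W(\F_n,\G_n)$, where $\F_n$ and $\G_n$ are the empirical distribution functions.

\subsection{Overview of the paper}

\noindent\textbf{Organization.} Section \ref{sec:ass} introduces the assumptions and the rate. Section \ref{sec:res} defines the estimator and states the results, and Section \ref{sec:con} lists what remains open. The proofs are in Section \ref{sec:proofs}, apart from three lemmas proved in Section \ref{sec:app}.\smallskip

\noindent\textbf{About the assumptions.} Our costs are convex functions of $|x-y|$ on the whole plane, and they grow more slowly than any exponential. In these two respects \cite{BFK} is more general. On the other hand, our upper bounds need neither densities nor separated tails. Our lower bounds concern classes defined by a tail bound. The laws we construct are smooth, and for superlinear costs their quantile functions are separated as in \cite{BFK}. We do not claim that they satisfy the conditions of \cite{BFK} on hazard rates and on derivatives of densities.\smallskip

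\noindent\textbf{Method.} We write $W$ as an integral of positive parts $(G(t)-F(s))_+$. The positive part has a kink where $G(t)=F(s)$, and each kink creates a bias. The main point is to count the kinks. A jump of $F^{-1}$ up to $x$ has its full effect only if $G^{-1}$ crosses the scale $w(x)=\rho(x)/\rho'(x)$ at the same level. Since $G^{-1}$ is monotone, it crosses each dyadic scale only once. There is thus one effective kink per doubling of $w$, whereas \eqref{L21} counts one per doubling of $\rho$.

At each kink we use ideas of Lepski, Nemirovski and Spokoiny \cite{LNS} and of Cai and Low \cite{CL}, developed for discrete laws in \cite{JHW}. The upper bound estimates a smoothed positive part without bias, here through a truncated Perron integral. The lower bound uses two priors with matching moments.

\section{Notation and assumptions}\label{sec:ass}

\subsection{Notation}

Write $\bar F=1-F$ and $\bar G=1-G$. The right derivative of $\rho$ is $\rho'$, and both $\rho$ and $\rho'$ are set to $0$ on $(-\infty,0)$. For a nonnegative sequence $\mathbf u$ put
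\[
\|\mathbf u\|_*=\sup_{j_1,j_2,\dots\text{ distinct}}\ \sum_{r\ge1}\frac{u_{j_r}}{\sqrt{\log(r+1)}} .
\]
This quantity is monotone, subadditive and invariant under relabelling. If it is finite then $u_j\to0$, and the supremum is given by the decreasing rearrangement $(u_r^*)$. Moreover, for an absolute constant $K$,
\begin{equation}\label{norm}
u_r^*\le\frac{\sqrt{\log(r+1)}}{r}\,\|\mathbf u\|_*,\qquad
\sum_{i\ge0}\frac{2^iu^*_{2^i}}{\sqrt{i+1}}\le K\|\mathbf u\|_* .
\end{equation}
From now on $K$ and $c$ are positive constants that may change from line to line. They depend only on the objects $\rho$, $S$ and $m$ fixed below.

\subsection{Assumptions}

\subsubsection{Condition $(C)$}

\begin{itemize}
\item[$(C)$] The function $\rho$ is convex on $[0,\infty)$, and $\rho(0)=0<\rho(x)$ for $x>0$. For large $x$ it is $\mathcal C^1$ and $w=\rho/\rho'$ is nondecreasing. Finally $w(x)\to\infty$ as $x\to\infty$.
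\end{itemize}
Convexity gives $w(x)\le x$. We call $\rho$ \emph{superlinear} if $\liminf_{x\to\infty}x/w(x)>1$. We also define
\[
\kappa=\limsup_{x\to\infty}\frac{\log\log w(x)}{\log\log\rho(x)}\in[0,1].
\]

\begin{example}\label{ex}
Let $\rho\ge0$ be convex on $[0,\infty)$, vanish only at $0$, and agree for large $x$ with one of the functions \eqref{three}, where $p\ge1$, $\beta>0$ and $0<\gamma<1$. Then $(C)$ holds, and $w(x)$ is of order $x$, $x/(\log x)^\beta$ and $x^{1-\gamma}$ respectively. Hence $\kappa$ equals $1$, $1/(1+\beta)$ and $0$, that is $\kappa=1-\theta_1$. These costs are superlinear, except when $p=1$.
\end{example}

\subsubsection{Condition $(S)$}

\begin{itemize}
\item[$(S)$] The envelope $S:[0,\infty)\to(0,\infty)$ is continuous and strictly decreasing, $S(0)>1$, and $\int_0^\infty S\,d\rho<\infty$.
\end{itemize}
The model is
\[
\mathcal P(S)=\big\{\Pi:\ \P(|X|>x)\le S(x)\text{ and }\P(|Y|>x)\le S(x)\text{ for all }x\ge0\big\}.
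\]
The integral condition makes $W$ finite on $\mathcal P(S)$. The condition $S(0)>1$ leaves the laws unconstrained near the origin.

\subsubsection{Condition $(CS)$}

Fix $m$ so large that $S(m)\le1/4$, $\rho$ is $\mathcal C^1$ on $[m,\infty)$, and
\begin{equation}\label{wmon}
w(y)\le w(x)\quad\text{whenever }0<y\le x\text{ and }x\ge m .
\end{equation}
This is possible by $(C)$ and the bound $w(y)\le y$. Cut $[m,\infty)$ into the blocks
\[
B_j=\{x\ge m:\ 2^{j-1}w(m)\le w(x)<2^jw(m)\},\qquad j\ge1 .
\]
For $n\ge1/S(m)$ let $x_n=S^{-1}(1/n)$. With $\sup\emptyset=0$, define sequences $\bb$ and $\bb_n$ by
\[
b_j=\sup_{x\in B_j}\rho(x)\sqrt{S(x)},\qquad
b_{j,n}=\sup_{x\in B_j,\ x\le x_n}\rho(x)\sqrt{S(x)} .
\]
The rate is
\[
r_n=\frac{v_n+\|\bb_n\|_*}{\sqrt n},\qquad
v_n=\Big(\int_0^{x_n}S\,d(\rho^2)\Big)^{1/2}+\sqrt n\int_{x_n}^\infty S\,d\rho .
\]
The term $v_n$ already arises when one estimates the mean of $\rho(|X|)$. The term $\|\bb_n\|_*$ comes from the kinks. The condition linking the cost to the envelope is
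\[
(CS)\qquad\int_0^\infty S\,d(\rho^2)<\infty\quad\text{and}\quad\|\bb\|_*<\infty .
\]
Let $Z\ge0$ satisfy $\P(Z>\rho(x))=\min(S(x),1)$. The first half of $(CS)$ means that $\E Z^2<\infty$. By the Cauchy--Schwarz inequality it implies
\begin{equation}\label{small}
\sqrt n\int_{x_n}^\infty S\,d\rho=\sqrt n\,\E(Z-\rho(x_n))_+\to0 .
\end{equation}
Also $\|\bb_n\|_*$ increases to $\|\bb\|_*$. Hence $\sqrt n\,r_n$ is bounded if $(CS)$ holds, and tends to infinity otherwise.

\section{Statement of the results}\label{sec:res}

\subsection{The estimator}

Let $\nu$ be the Stieltjes measure of $\rho'$ on $\R$. Define a measure $\mu$, carried by $\{(s,t):t\le s\}$, by
\[
\mu(A)=\iint\one_A(t+z,t)\,\nu(dz)\,dt .
\]
It is invariant under the reflection $(s,t)\mapsto(-t,-s)$, and it gives no mass to lines parallel to the axes. Moreover
\begin{equation}\label{quad}
\mu\{s<x,\ t\ge y\}=\int(x-y-z)_+\,\nu(dz)=\rho(x-y).
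\end{equation}
Take $x=F^{-1}(u)$, $y=G^{-1}(u)$ and integrate in $u$. This gives a representation of Hoeffding type, as in \cite{CSS}:
\begin{equation}\label{rep}
W=V(F,G)+V(G,F),\qquad V(F,G)=\int\delta_+\,d\mu,\qquad\delta(s,t)=\bar F(s)-\bar G(t).
\end{equation}
The empirical version of $\delta$ is $\hat\delta=(N^+-N^-)/n$, where
\[
N^+(s,t)=\#\{i:X_i>s,\ Y_i\le t\},\qquad N^-(s,t)=\#\{i:X_i\le s,\ Y_i>t\}.
\]
For integers $k,k'\ge0$ and a real $L\ge1$, we replace $(k-k')_+$ by the real number
\[
h_L(k,k')=\frac1{2\pi\mathrm i}\int_{\Gamma_T}(1+z)^k(1-z)^{k'}\,\frac{dz}{z^2},\qquad T=\sqrt{\frac L{k+k'+1}} .
\]
Here $\Gamma_T$ is the half circle from $-\mathrm iT$ to $\mathrm iT$ through $T$.

It remains to choose $L$. Rank the blocks that meet $[m,x_n]$ by decreasing $b_{j,n}$, breaking ties by the index. For $i\ge0$ let $I_i$ be the part of $[m,x_n]$ covered by the blocks with rank in $[2^i,2^{i+1})$. Put
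\[
L_i=1+i/2,\qquad A_i=I_i\times[-m,\infty).
\]
Set $L(s,t)=L_i$ on $A_i$ and on its reflection, and $L(s,t)=1$ on $[-m,m]^2$. These sets overlap only in $\mu$-null sets. With $A$ their union, define
\[
\widehat V_n=\frac1n\int_Ah_{L(s,t)}\big(N^+(s,t),N^-(s,t)\big)\,d\mu(s,t).
\]
Our estimator $\widehat W_n$ is the sum of $\widehat V_n$ and of the same statistic with the two samples exchanged. It depends on $\rho$ and $S$.

\subsection{The minimax rate}

\begin{theorem}\label{th:rate}
Assume $(C)$ and $(S)$. For all large $n$,
\[
c\,r_n\le\inf_{\widetilde W_n}\sup_{\Pi\in\mathcal P(S)}\E|\widetilde W_n-W|\le\sup_{\Pi\in\mathcal P(S)}\E|\widehat W_n-W|\le K r_n,
\]
where the infimum is over all estimators. The lower bound already holds for independent samples.
\end{theorem}

\subsection{A central limit theorem and its converse}

\begin{theorem}\label{th:clt}
Assume $(C)$, $(S)$ and $(CS)$, and let $\tilde\rho(x)=\rho(|x|)$ be $\mathcal C^1$ on $\R$. Let $\Pi\in\mathcal P(S)$ have continuous and strictly increasing marginals $F$ and $G$. Then $\sqrt n(\widehat W_n-W)$ converges in law to $\mathcal N(0,\sigma^2)$, where
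\[
\sigma^2=\operatorname{Var}\Big(\int_0^X\tilde\rho'\big(s-G^{-1}(F(s))\big)ds+\int_0^Y\tilde\rho'\big(t-F^{-1}(G(t))\big)dt\Big)<\infty .
\]
\end{theorem}

Under the assumptions of \cite{BFK}, the substitutions $u=F(s)$ and $v=G(t)$ turn $\sigma^2$ into the variance found there. The next theorem shows that $(CS)$ is necessary, even if no uniformity in $\Pi$ is required.

\begin{theorem}\label{th:fail}
Assume $(C)$ and $(S)$, and suppose that $(CS)$ fails. For every sequence of estimators $\widetilde W_n$ there exist $F$ and $G$ with positive $\mathcal C^\infty$ densities on $\R$ such that $\Pi=F\otimes G$ belongs to $\mathcal P(S)$ and
\[
\P\big(|\widetilde W_n-W|>c\,r_n\big)>1/4\quad\text{for infinitely many }n .
\]
In particular $\sqrt n(\widetilde W_n-W)$ is not tight. If $\rho$ is superlinear, one can also require $\inf_{(0,1)}(F^{-1}-G^{-1})>0$.
\end{theorem}

For the plug-in estimator, the norm $\|\cdot\|_*$ is replaced by the plain sum.

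\begin{proposition}\label{pr:plug}
Assume $(C)$ and $(S)$, and let $\bar r_n=(v_n+\sum_jb_{j,n})/\sqrt n$. For all large $n$ and all $x>0$,
\begin{gather*}
\sup_{\Pi\in\mathcal P(S)}\P\big(|W(\F_n,\G_n)-W|>x\bar r_n\big)\le K/x+K/n,\\
\sup_{\Pi\in\mathcal P(S)}\E|W(\F_n,\G_n)-W|\ge c\,\bar r_n .
\end{gather*}
If the assumptions of Theorem \ref{th:clt} hold and $\sum_jb_j<\infty$, then $W(\F_n,\G_n)$ satisfies the same CLT as $\widehat W_n$.
\end{proposition}

We now return to the tails \eqref{tail}.

\begin{corollary}\label{cor}
Assume $(C)$ and $(S)$, with $S$ equal for large $x$ to a constant multiple of $\rho^{-2}(\log\rho)^{-2\theta}$, $\theta\ge0$. Put $\theta_*=\max(1/2,\kappa)$. If $\theta>\theta_*$ then $(CS)$ holds and $\sum_jb_j<\infty$. If $\theta<\theta_*$ then $(CS)$ fails. For the costs of Example \ref{ex} we have $\theta_*=\max(1/2,1-\theta_1)$ and
\[
\sqrt n\,r_n\asymp
\begin{cases}
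1&\text{if }\theta>\theta_*,\\
\sqrt{\log\log n}&\text{if }\theta=\theta_*,\\
(\log n)^{\theta_*-\theta}/\sqrt{\log\log n}&\text{if }\theta<\theta_*\text{ and }\theta_1<1/2,\\
(\log n)^{\theta_*-\theta}&\text{if }\theta<\theta_*\text{ and }\theta_1\ge1/2 .
\end{cases}
\]
\end{corollary}

\begin{remark}
For the second cost in \eqref{three} the regime changes at $\beta=1$. When $\beta<1$ there is a range $1/2<\theta\le1/(1+\beta)$ in which $\sigma^2$ is finite, yet no estimator is $\sqrt n$-consistent on the whole class. When $\beta\ge1$ this range is empty. For the third cost, the exponent $\theta>2$ of \cite{BFK} becomes $\theta>1/2$.

On a finer scale the plug-in estimator misses the threshold. Take $\rho(x)=x^p$ and $S(x)=(x^p\log x\,\log\log x)^{-2}$ for large $x$. Then $b_j\asymp1/(j\log j)$, so $\sqrt n\,r_n$ is bounded while $\sqrt n\,\bar r_n\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:con}

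For costs satisfying $(C)$, a tail envelope permits root-$n$ estimation exactly when $(CS)$ holds. Neither this criterion nor the minimax rate improves if the samples are known to be independent. Two questions are left open. The first concerns costs of exponential or faster growth, for which $w$ is bounded and a fixed shift of one law is no longer negligible. The second is whether a single estimator can attain $r_n$ for every envelope without knowing it.

\section{Proofs}\label{sec:proofs}

We assume $(C)$ and $(S)$ throughout. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:cost}
Let $x\ge m$, $h\ge0$ and $0<y\le x$.
\begin{enumerate}
\item[(a)] $(1-h/w(x))\rho(x)\le\rho(x-h)\le e^{-h/w(x)}\rho(x)$, and $\rho(y)/\rho(x)\le w(y)/w(x)$.
\item[(b)] $\rho(x+m)\le K\rho(x)$ and $\rho'(x+m)\le K\rho'(x)$.
\item[(c)] For every $j$, $\displaystyle\int_{-m}^\infty\sup_{s\in B_j}\frac{\rho'(s-t)}{\rho(s)}\,dt\le K$.
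\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:h}
Let $L\ge1$, $\lambda=e^{L/2}$ and $M=k+k'$.
\begin{enumerate}
\item[(a)] $|h_L(k,k')-(k-k')_+|\le\lambda\min\big(\sqrt{M+1},\,(M+1)/|k-k'|\big)$.
\item[(b)] If $k$ or $k'$ increases by one, $h_L$ changes by at most $2\lambda$.
\end{enumerate}
Now fix $M$ and $\eta\in[-1,1]$. Let $k$ be binomial with parameters $M$ and $(1+\eta)/2$, and let $k'=M-k$.
\begin{enumerate}
\item[(c)] $|\E h_L(k,k')-M\eta_+|\le\sqrt{(M+1)/L}+\lambda$.
\item[(d)] If $\eta\ne0$ then $\E|h_L(k,k')-\one_{\eta>0}(k-k')|\le16\lambda/\eta^2$.
\end{enumerate}
The function $(k-k')_+$ satisfies the same four bounds with $L=1$.
\end{lemma}

\subsection{Proof of the upper bound in Theorem \ref{th:rate}}\label{sec:up}

It suffices to compare $\widehat V_n$ with $V=V(F,G)$. Replacing $(X,Y)$ by $(-Y,-X)$ preserves $\mathcal P(S)$ and corresponds, up to $\mu$-null sets, to the reflection. So the reflected regions need no separate treatment. We write $h$ for $h_{L(s,t)}(N^+,N^-)$, and $\bar F,\bar G$ for $\bar F(s),\bar G(t)$.

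Put $D(s,t)=\one_{X>s}-\one_{Y>t}$. Given $M=N^++N^-$, the count $N^+$ is binomial as in Lemma \ref{lem:h}, with
\begin{equation}\label{eta}
\eta=\frac{\delta}{\P(D\ne0)},\qquad\P(D\ne0)\le\bar F+\bar G,\qquad\E[M\eta_+]=n\delta_+ .
\end{equation}
Here $0/0=0$. Enlarging the probability space if necessary, write $X=F^{-1}(1-U_1)$ and $Y=G^{-1}(1-U_2)$ with uniform $U_1,U_2$. Then $U=\min(U_1,U_2)$ satisfies
\begin{equation}\label{U}
\P(U<u)\le2u,\qquad|D|\le\one\{U<\max(\bar F,\bar G)\}.
\end{equation}

\noindent\textbf{Step 1: Discarded and central regions.}
Up to null sets, the complement of $A$ consists of the corner $\{s\ge m,\ t<-m\}$, the set $A'=\{s>x_n,\ t\ge-m\}$ and the reflection of $A'$. On the corner $\delta<0$, because $S(m)\le1/4$. By \eqref{quad} and Lemma \ref{lem:cost}(b),
\begin{equation}\label{trunc}
\int_{A'}\delta_+\,d\mu\le\int_{A'}S(s)\,d\mu=\int_{x_n}^\infty S(s)\rho'(s+m)\,ds\le K\int_{x_n}^\infty S\,d\rho .
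\end{equation}
The square $[-m,m]^2$ has mass $\rho(2m)$. On it $\E|h/n-\delta_+|\le K/\sqrt n$ by Lemma \ref{lem:h}(a). Since $v_n\ge c$, all these regions contribute at most $Kv_n/\sqrt n$.\medskip

\noindent\textbf{Step 2: The mass of the kinks.}
Let $a_i$ be the $2^i$-th largest term of $\bb_n$. Then $I_i$ meets at most $2^i$ blocks, and $\rho\sqrt S\le a_i$ on $I_i$. Put $\lambda_i=e^{L_i/2}$ and
\[
E_i=\{(s,t)\in A_i:\ \bar F\le2\bar G\text{ and }\bar G\le2\bar F\}.
\]
We claim that, for all $u>0$,
\begin{equation}\label{geo}
\mu(A_i)\le Ka_i\sqrt n,\qquad\mu(E_i\cap\{\bar G\ge u\})\le\frac{Ka_i}{\sqrt u},\qquad\int_{E_i}\sqrt{\bar G}\,d\mu\le K2^ia_i .
\end{equation}
By \eqref{quad} and Lemma \ref{lem:cost}(b), a subset of $A_i$ on which $\rho(s)\le x$ has mass at most $Kx$. We have $S(s)\ge1/n$ on $A_i$, and $S(s)\ge u/2$ on $E_i\cap\{\bar G\ge u\}$. This proves the first two bounds.

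For the third, fix $t$ and a block $B_j$ that meets $I_i$. Let $\Sigma=\{s\in B_j:(s,t)\in E_i\}$. Then $\nu(\Sigma-t)\le\sup_{s\in\Sigma}\rho'(s-t)$. Moreover every $s\in\Sigma$ satisfies $\bar G(t)\le2S(s)\le2a_i^2/\rho(s)^2$. Therefore
\[
\sqrt{\bar G(t)}\ \nu(\Sigma-t)\le\sqrt2\,a_i\sup_{s\in B_j}\frac{\rho'(s-t)}{\rho(s)} .
\]
Integrate in $t$ using Lemma \ref{lem:cost}(c), then sum over the blocks.\medskip

\noindent\textbf{Step 3: Away from the kinks.}
On $A_i\setminus E_i$ we have $|\eta|\ge1/3$ by \eqref{eta}. Lemma \ref{lem:h}(d) and \eqref{geo} give
\begin{equation}\label{off}
\E\int_{A_i\setminus E_i}\Big|\frac hn-\one_{\delta>0}\hat\delta\Big|\,d\mu\le\frac{K\lambda_ia_i}{\sqrt n}.
\end{equation}
What remains is linear in the empirical measure. Let $A^+=\{\delta>0\}\cap\bigcup_iA_i$. On $A^+$, \eqref{U} shows that $D\ne0$ forces $U<S(s)$. Let $\Xi=\sup\{s\in[m,x_n]:S(s)>U\}$. Then $\Xi\le x_n$, $\P(\Xi>s)\le2S(s)$ and $\int_{A^+}|D|\,d\mu\le K\rho(\Xi)$. Hence
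\begin{equation}\label{lin}
\E\Big(\int_{A^+}|D|\,d\mu\Big)^2\le K\int_0^{x_n}S\,d(\rho^2).
\end{equation}
The integral of $\hat\delta-\delta$ over $A^+\setminus\bigcup_iE_i$ is a centered i.i.d.\ average. By \eqref{lin} its standard deviation is at most $Kv_n/\sqrt n$.\medskip

\noindent\textbf{Step 4: Near the kinks.}
Let $Z_i=n^{-1}\int_{E_i}h\,d\mu$. On $E_i$ we have $\E M\le3n\bar G$. By Lemma \ref{lem:h}(c) and \eqref{eta}, $|\E h-n\delta_+|\le\sqrt{3n\bar G/L_i}+2\lambda_i$ there. So \eqref{geo} yields
\begin{equation}\label{bias}
\Big|\E Z_i-\int_{E_i}\delta_+\,d\mu\Big|\le\frac{Ka_i}{\sqrt n}\Big(\frac{2^i}{\sqrt{L_i}}+\lambda_i\Big).
\end{equation}
Next, $|D|\le\one\{U<2\bar G\}$ on $E_i$. By \eqref{U}, symmetry and \eqref{geo},
\begin{align}
\E\Big(\int_{E_i}|D|\,d\mu\Big)^2&\le4\iint_{E_i\times E_i}\min\big(\bar G(t),\bar G(t')\big)\,d\mu\,d\mu\nonumber\\
&\le8\int_{E_i}\bar G(t)\,\mu\big(E_i\cap\{\bar G\ge\bar G(t)\}\big)\,d\mu\le K2^ia_i^2 .\label{second}
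\end{align}
By Lemma \ref{lem:h}(b), deleting one observation from the counts changes $Z_i$ by at most $(2\lambda_i/n)\int_{E_i}|D|\,d\mu$, with $D$ evaluated at that observation. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by the sum of the mean squares of these $n$ changes. Thus
\begin{equation}\label{var}
\operatorname{Var}Z_i\le K\lambda_i^22^ia_i^2/n .
\end{equation}

\noindent\textbf{Step 5: Conclusion.}
Since $e^{1/4}<\sqrt2$, we have $\lambda_i2^{i/2}\le K2^i/\sqrt{i+1}$. The total contribution of \eqref{off}, \eqref{bias} and \eqref{var} to the expected error is therefore at most
\begin{equation}\label{sum}
\frac K{\sqrt n}\sum_{i\ge0}\frac{2^ia_i}{\sqrt{i+1}} .
\end{equation}
By \eqref{norm} this is at most $K\|\bb_n\|_*/\sqrt n$. The other terms are at most $Kv_n/\sqrt n$. \qed

\subsection{Proof of Theorem \ref{th:clt}}\label{sec:clt}

We first prove that
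\begin{equation}\label{linear}
\sqrt n\,\E\Big|\widehat V_n-V-\int_{\{\delta>0\}}(\hat\delta-\delta)\,d\mu\Big|\to0 .
\end{equation}
On $A'\cap\{\delta>0\}$ we have $\E|\hat\delta|\le2S(s)$. So $A'$ is negligible by \eqref{trunc} and \eqref{small}. It remains to bound the integral over $A$ of $e=h/n-\one_{\delta>0}\hat\delta$. Fix $R>m$.

The square $[-R,R]^2$ has finite mass. Each block meeting $[m,R]$ has $b_{j,n}=b_j>0$ for large $n$. Since $\bb$ tends to $0$, the rank of such a block stays bounded. Hence $L$ is bounded on the square, uniformly in $n$. By Lemma \ref{lem:h}(a) and the inequality $|\hat\delta_+-\one_{\delta>0}\hat\delta|\le|\hat\delta-\delta|$, the function $\sqrt n\,\E|e|$ is uniformly bounded there. By Lemma \ref{lem:h}(d) it tends to $0$ wherever $\delta\ne0$. Now $\mu\{\delta=0\}=0$, because $F$ is strictly increasing and $\nu$ has no atom. By dominated convergence the square is negligible.

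Consider next the part of $\bigcup_iA_i$ where $s>R$. There the bounds \eqref{geo} hold with $a_i$ replaced by $\min(b^*_{2^i},\varepsilon_R)$, where $\varepsilon_R=\sup_{x>R}\rho(x)\sqrt{S(x)}$. So do \eqref{off} and \eqref{bias}--\eqref{var}. On $E_i$ write $e=(h/n-\delta_+)-\one_{\delta>0}(\hat\delta-\delta)$, and bound the variance of the integral of the last term by \eqref{second}. As in \eqref{sum}, this region contributes to \eqref{linear} at most
\[
K\sum_{i\ge0}\frac{2^i\min(b^*_{2^i},\varepsilon_R)}{\sqrt{i+1}} .
\]
This does not depend on $n$. It tends to $0$ as $R\to\infty$, by $(CS)$, \eqref{norm} and dominated convergence. This proves \eqref{linear}.

Letting $n\to\infty$ in \eqref{lin} shows that $\int_{\{\delta>0\}}(D-\delta)\,d\mu$ is square integrable. By Fubini's theorem this variable equals
\[
\int(\one_{X>s}-\bar F(s))\,\rho'\big(s-G^{-1}(F(s))\big)\,ds-\int(\one_{Y>t}-\bar G(t))\,\rho'\big(F^{-1}(G(t))-t\big)\,dt .
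\]
Both integrals converge absolutely in mean, since $\bar G<\bar F\le S(s)$ on $\{\delta>0,\ s\ge m\}$, and similarly on the reflected side. Add the same expression with the samples exchanged, and use $\tilde\rho'(x)=\rho'(x)-\rho'(-x)$. Up to an additive constant we obtain the variable that defines $\sigma^2$. The classical CLT ends the proof. \qed

\subsection{Proof of the lower bound in Theorem \ref{th:rate} and of Theorem \ref{th:fail}}\label{sec:low}

In this section the samples are independent, and laws are identified with their distribution functions. We write $[x]$ for the unit mass at $x$.\medskip

\noindent\textbf{Step 1: Perturbations in the tail.}
Let $\tau=S^{-1}(1)/2$. Let $\mathcal D$ be the set of pairs $(F,G)$ with compactly supported $\mathcal C^\infty$ densities such that $\P(|X|>x)<S(x)$ and $\P(|Y|>x)<S(x)$ for all $x\ge0$. If $\rho$ is superlinear we also require $F(x+\tau)\le G(x)$ for all $x$, which implies $F^{-1}\ge G^{-1}+\tau$. The set $\mathcal D$ is not empty: take $G$ carried by $[-\tau/2,\tau/2]$ and $F=G(\cdot-\tau)$.

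Let $\mathcal X$ be the closure of $\mathcal D$ for the convergence of the densities in $L^1$ and, locally uniformly, with all their derivatives. This is a complete metrizable space, and its elements obey the envelope $S$. For $u\ge1/2$ both quantile functions lie in $[-m,S^{-1}(1-u)]$, and a symmetric bound holds for $u\le1/2$. So $W$ is continuous on $\mathcal X$, by dominated convergence.

Fix a nonempty open set $O\subset\mathcal X$. Call a number $\ell$ \emph{unattainable} at sample size $n$ if every estimator satisfies $\P(\sqrt n|\widetilde W_n-W|>\ell)>1/4$ at some point of $O$. Constants that depend on $O$ carry the subscript $O$.

Choose $(F_0,G_0)\in O\cap\mathcal D$, carried by $[-R_0,R_0]$, and let $R>R_0+1+\tau$. We shall use pairs
\begin{equation}\label{pert}
F=(1-|F_1|)F_0+F_1,\qquad G=(1-|G_1|)G_0+G_1 .
\end{equation}
Here $F_1,G_1$ are finitely supported measures on $[R,\infty)$, with masses $|F_1|,|G_1|$. Each gives mass at most $S(x)/2$ to $[x,\infty)$, for all $x\ge0$. Either $G_1=0$ or $|G_1|=|F_1|$. In the second case, if $\rho$ is superlinear, $F_1$ will stochastically dominate the shift of $G_1$ by $\tau$.

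Convolve $F_1$ and $G_1$ with one smooth probability density carried by $[-\zeta,0]$, where $\zeta\le1$. If $R$ is large enough, all the resulting pairs belong to $O\cap\mathcal D$. Indeed the added mass is at most $S(R)/2$ and lies beyond $R-1$. We fix such an $R$. The smoothing amounts to adding independent noise to the observations above $R_0$, so it cannot increase total variation distances between mixtures of sample laws. It moves quantiles by at most $\zeta$, so it changes $W$ as little as we wish once $n$ and the positions of the atoms are fixed. It is therefore enough to prove lower bounds for the pairs \eqref{pert}, at the price of a factor $2$ in the error.\medskip

\noindent\textbf{Step 2: The term $v_n$.}
We show that, for large $n$,
\begin{equation}\label{low1}
\max(c_O,\ c\,v_n-K_O)\quad\text{is unattainable.}
\end{equation}
Let $u_k=S^{-1}(2^{-k})$ and $q_k=\rho(u_k)$. By $(S)$, $\sum2^{-k}q_k<\infty$. By Lemma \ref{lem:cost}(a) there is $k_0$ such that $u_{k_0}>R$ and $\rho(u_k-R_0)-\rho(R-R_0)\ge q_k/2$ for $k\ge k_0$. Let $k_1=\lceil\log_2n\rceil>k_0$ and
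\[
Q=\Big(\sum_{k=k_0}^{k_1}2^{-k}q_k^2\Big)^{1/2},\qquad Q'=\sum_{k=k_1}^{k_2}2^{-k}q_k,
\]
where $k_2$ is so large that $Q'$ is at least half of the corresponding infinite sum. Since $u_{k_1-1}<x_n\le u_{k_1}$ and $S\le2^{1-k}$ on $[u_{k-1},u_k]$,
\begin{equation}\label{vQ}
v_n\le K_O+\sqrt2\,Q+4\sqrt n\,Q',\qquad\text{and also}\quad Q\ge c_O .
\end{equation}
Put $\pi_k=2^{-k}/8$ and
\[
\eta_k=\frac14\Big(\frac{q_k}{\sqrt n\,Q}\one_{k\le k_1}+\one_{k\ge k_1}\Big)\le\frac{\sqrt2+1}4<1 .
\]
Take $G_1=0$ and, for $e\in\{0,1\}$,
\[
F_1^{(e)}=\sum_{k=k_0}^{k_2}\pi_k\big((1+e\eta_k)[u_k]+(1-e\eta_k)[R]\big).
\]
These measures are as required in Step 1. The $\chi^2$ divergence of $F^{(1)}$ from $F^{(0)}$ is at most $2\sum\pi_k\eta_k^2\le3/(32n)$. So the two sample laws are within $\frac12(e^{3/32}-1)^{1/2}<1/4$ in total variation.

The quantile function of $F^{(1)}$ lies above that of $F^{(0)}$, and they differ only where both are at least $R$. Since $G_0^{-1}\le R_0$ and $\rho$ is convex,
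\[
W(F^{(1)},G_0)-W(F^{(0)},G_0)\ge\sum_k\pi_k\eta_k\big(\rho(u_k-R_0)-\rho(R-R_0)\big)\ge\frac1{64}\Big(\frac Q{\sqrt n}+Q'\Big).
\]
Under one of the two laws, any estimator errs by at least half this gap with probability at least $3/8$. With \eqref{vQ} this proves \eqref{low1}.\medskip

\noindent\textbf{Step 3: A family with many kinks.}
Fix $\varepsilon\in(0,1/8]$. If $\rho$ is superlinear, choose $p>1$ such that $x\rho'(x)\ge p\rho(x)$ for large $x$, and take $\varepsilon$ so small that $(2\varepsilon)^p\le\varepsilon/4$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:sel}
For any $j_0$ and $n$ there is a possibly empty set of points $z_1<\dots<z_N\le x_n$ in $\bigcup_{j\ge j_0}B_j$ such that
\[
\frac{\rho(z_{l+1})}{\rho(z_l)}\ge\frac{w(z_{l+1})}{w(z_l)}>\frac4\varepsilon,\qquad S(z_{l+1})\le\frac{S(z_l)}2,
\]
and such that the numbers $\alpha_l=\rho(z_l)\sqrt{S(z_l)}$ satisfy $\|\ba\|_*\ge c\,\|(b_{j,n})_{j\ge j_0}\|_*$. The same statement holds with the $\ell^1$ norm in place of $\|\cdot\|_*$.
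\end{lemma}

Since $\rho(x)^2S(x)\le\int_0^xS\,d(\rho^2)$, we have $\alpha_{\max}:=\max_l\alpha_l\le v_n$. Define
\[
\pi_l=S(z_l)/4,\qquad y_l=\varepsilon w(z_l),\qquad y_l'=\varepsilon^2w(z_l),\qquad z_l'=\rho^{-1}\big(\varepsilon\rho(z_l)/4\big).
\]
Then $n\pi_l\ge2^{N-l}/4$. The points are ordered by $y_l'<y_l<y_{l+1}'$ and $z_l'<z_l<z_{l+1}'$, and $y_l\le\varepsilon z_l$. Choose $j_0$, depending on $O$ but not on $n$, so large that all of them exceed $R$. In the superlinear case a large $j_0$ also ensures $\rho(2\varepsilon z_l)\le(2\varepsilon)^p\rho(z_l)\le\rho(z_l')$. Then $z_l'\ge2y_l\ge y_l+\tau$. For $\eta\in[-1,1]^N$ set
\[
F_1^\eta=\sum_l\frac{\pi_l}2\big((1+\eta_l)[z_l]+(1-\eta_l)[z_l']\big),\qquad G_1=\sum_l\frac{\pi_l}2\big([y_l]+[y_l']\big).
\]
Both measures give $[x,\infty)$ a mass at most $\sum_{z_l\ge x}\pi_l\le S(x)/2$. So they are as required in Step 1.

The monotone coupling matches the atoms of index $l$ with each other. Hence
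\[
W(F^\eta,G)=\text{const}+\sum_l\pi_lf_l(\eta_l),
\]
where $f_l$ is the cost between the two normalized two-point laws. Drop the index $l$ for a moment, and recall that $\tilde\rho(x)=\rho(|x|)$. The function $f$ is affine on $[0,1]$ with slope $(\rho(z-y')-\tilde\rho(z'-y'))/2$. It is affine on $[-1,0]$ with slope $(\rho(z-y)-\tilde\rho(z'-y))/2$. Thus $f$ is $\rho(z)$-Lipschitz, and $f(\eta)$ is an affine function plus $\omega\eta_+/2$, where
\[
\omega=\rho(z-y')-\rho(z-y)-\tilde\rho(z'-y')+\tilde\rho(z'-y).
\]
We have $\rho(y')\le\rho(\varepsilon^2z)\le\varepsilon^2\rho(z)\le\rho(z')$, so $y'\le z'$. Lemma \ref{lem:cost}(a) now gives
\begin{equation}\label{kink}
\omega\ge\rho(z-y')-\rho(z-y)-\rho(z')\ge\Big(1-\varepsilon^2-e^{-\varepsilon}-\frac\varepsilon4\Big)\rho(z)\ge\frac\varepsilon2\rho(z).
\end{equation}

\noindent\textbf{Step 4: The term $\|\bb_n\|_*$.}
We show that, for some constant $K_1\ge1$ not depending on $O$,
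\begin{equation}\label{low2}
\text{if }\|\bb_n\|_*\ge K_1v_n+K_O,\text{ then }c\,\|\bb_n\|_*\text{ is unattainable.}
\end{equation}
Take $K_O=2\|(b_j)_{j<j_0}\|_*$. Under the hypothesis of \eqref{low2}, Lemma \ref{lem:sel} gives
\begin{equation}\label{flat}
\|\ba\|_*\ge c\,\|\bb_n\|_*\ge c\,K_1\alpha_{\max}.
\end{equation}

We use the following result, which is Lemma 1 of \cite{CL} combined with Bernstein's theorem on the polynomial approximation of $|x|$. For every even $d\ge2$ there are symmetric probability measures $\Lambda_d^0,\Lambda_d^1$ on $[-1,1]$ whose moments agree up to order $d$, and such that $\int x_+\,d(\Lambda^1_d-\Lambda^0_d)\ge c/d$ for an absolute constant $c$.

Let $k_l$ be the rank of $\alpha_l$ in decreasing order, and put
\[
d_l=2\lceil\log_2(k_l+1)\rceil+4,\qquad t_l=\sqrt{\frac{d_l}{4e\,n\pi_l}} .
\]
Call $l$ active if $t_l\le1$. We define two priors, indexed by $a\in\{0,1\}$, under which the $\eta_l$ are independent. For active $l$, $\eta_l/t_l$ has law $\Lambda^a_{d_l}$. For inactive $l$, $\eta_l=0$.

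\emph{The priors separate $W$.} An inactive $l$ has $d_l>4e\,n\pi_l\ge2^{N-l}$. So the inactive indices contribute at most $4\alpha_{\max}$ to $\sum_l\alpha_l/\sqrt{d_l}$. Note also that $\pi_l\rho(z_l)t_l=\alpha_l\sqrt{d_l/(16e\,n)}$. By \eqref{kink}, the difference $\Delta$ between the prior means of $W$ satisfies
\[
\sqrt n\,\Delta\ge c\sum_{l\text{ active}}\frac{\alpha_l}{\sqrt{d_l}}\ge c\,\|\ba\|_*-K\alpha_{\max}.
\]
Under either prior, the Lipschitz bound on $f_l$ and \eqref{norm} give
\[
n\operatorname{Var}W\le\sum_l\alpha_l^2d_l\le K\alpha_{\max}^{1/2}\|\ba\|_*^{3/2}\sum_{r\ge1}\frac{(\log(r+1))^{7/4}}{r^{3/2}} .
\]
By \eqref{flat}, if $K_1$ is large then $\sqrt n\,\Delta\ge c\,\|\bb_n\|_*$ and $\operatorname{Var}W\le\Delta^2/128$. Under each prior, $W$ is then within $\Delta/4$ of its mean with probability at least $7/8$.

\emph{The priors cannot be told apart.} Label each $X_i$ by the component it comes from, which is either $F_0$ or a pair $\{z_l',z_l\}$. The labels, the observations from $F_0$ and the $Y_i$ have a joint law free of $\eta$. Given the labels, component $l$ provides $M_l$ independent signs $\sigma_i$ with mean $\eta_l$. Their density with respect to uniform signs is
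\[
\prod_i(1+\eta_l\sigma_i)=\sum_{I\subset\{1,\dots,M_l\}}\eta_l^{|I|}\prod_{i\in I}\sigma_i ,
\]
and the products on the right are orthonormal. For active $l$, the total variation distance $\mathrm{TV}_l$ between the two mixtures of this density therefore satisfies $\mathrm{TV}_l^2\le\sum_{k>d_l}\binom{M_l}kt_l^{2k}$. Since $\E\binom{M_l}k\le(n\pi_l)^k/k!$ and $k!\ge(k/e)^k$,
\[
\E\,\mathrm{TV}_l^2\le\sum_{k>d_l}\Big(\frac{d_l}{4k}\Big)^k\le4^{-d_l}.
\]
Given the labels, the components are independent under both mixtures. So the two mixtures of sample laws are within $\sum_l2^{-d_l}\le1/16$ in total variation.

Finally, compare an estimator with the midpoint of the two prior means, as in the method of two fuzzy hypotheses \cite[Theorem 2.14]{Tsy}. The two prior probabilities of $|\widetilde W_n-W|\ge\Delta/4$ add up to at least $1-1/16-2/8>1/2$. This proves \eqref{low2}.\medskip

\noindent\textbf{Step 5: Conclusion.}
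If $(CS)$ holds, $\sqrt n\,r_n$ is bounded. Then \eqref{low1} with $O=\mathcal X$ gives the lower bound of Theorem \ref{th:rate}.

Suppose that $(CS)$ fails, so that $\sqrt n\,r_n\to\infty$. If the hypothesis of \eqref{low2} holds, then $\|\bb_n\|_*\ge\sqrt n\,r_n/2$. If it does not, then $v_n\ge(\sqrt n\,r_n-K_O)/(K_1+1)$, and we apply \eqref{low1}. Hence there is $c>0$, independent of $O$, such that $c\sqrt n\,r_n$ is unattainable for all $n\ge n_O$. This completes the proof of Theorem \ref{th:rate}.

Now fix a sequence of estimators. For $k\ge1$ consider
\[
O_k=\bigcup_{n\ge k}\big\{(F,G)\in\mathcal X:\ \P(|\widetilde W_n-W|>c\,r_n)>1/4\big\}.
\]
We have just shown that $O_k$ is dense. It is open, because $W$ is continuous and the law of the sample is continuous in total variation.

The set $O_k'$ of pairs whose two densities are positive on $[-k,k]$ is also open. To see that it is dense, let $H$ have a smooth compactly supported density that is positive on $[-k-\tau,k]$. Mixing an element of $\mathcal D$ with a small proportion of $(H(\cdot-\tau),H)$ gives an element of $\mathcal D\cap O_k'$.

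By Baire's theorem $\bigcap_k(O_k\cap O_k')$ is dense in $\mathcal X$. Each of its elements has the properties stated in Theorem \ref{th:fail}. \qed

\subsection{Proof of Proposition \ref{pr:plug}}

We have $V(\F_n,\G_n)=\int\hat\delta_+\,d\mu$. The corner $\{s\ge m,\ t<-m\}$ contributes nothing unless $\#\{X_i>m\}+\#\{Y_i<-m\}>n$. By Chebyshev's inequality this event has probability at most $4/n$. On $A'$ we have $\E\hat\delta_+\le S(s)$, so \eqref{trunc} applies. On $A$ we repeat Sections \ref{sec:up} and \ref{sec:clt} with $(k-k')_+$ in place of $h_L$ and all $L_i$ equal to $1$, as Lemma \ref{lem:h} allows. The sum in \eqref{sum} becomes $\sum_i2^ia_i\le2\sum_jb_{j,n}$. This proves the first bound and the CLT.

For the second bound, use the $\ell^1$ version of Lemma \ref{lem:sel}. Take independent samples from the pair $(F^0,G)$ of Step 3 in Section \ref{sec:low}, with $O=\mathcal X$. By \eqref{rep} and Jensen's inequality, the bias is at least the $\mu$-integral of $\E\hat\delta_+-\delta_+$ over any set. The rectangles $[z_l',z_l)\times[y_l',y_l)$ are disjoint. By \eqref{quad} and \eqref{kink}, the $l$-th has mass at least $\varepsilon\rho(z_l)/2$.

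On this rectangle $\bar F=\bar G\in[\pi_l/2,1/2]$. So $n\hat\delta$ is a sum of independent symmetric variables bounded by $1$, with variance $s^2\ge n\pi_l/2\ge1/8$. Its fourth moment is at most $3s^4+s^2$, and H\"older's inequality gives $\E\hat\delta_+\ge c\sqrt{\pi_l/n}$. The bias is therefore at least
\[
\frac c{\sqrt n}\sum_l\alpha_l\ge\frac1{\sqrt n}\Big(c\sum_jb_{j,n}-K\Big).
\]
By Theorem \ref{th:rate} the maximal risk is also at least $c\,v_n/\sqrt n$, and $v_n\ge c$. Together these bounds give $c\,\bar r_n$. \qed

\subsection{Proof of Corollary \ref{cor}}

Substitute $u=\log\rho(x)$, and note that $\log\rho(x_n)\sim\frac12\log n$. The second term of $v_n$ is bounded, and
\[
v_n^2\asymp\int_1^{\log n}u^{-2\theta}\,du .
\]
So the first half of $(CS)$ holds exactly when $\theta>1/2$.

Let $\xi_j=\min B_j$. For large $j$, $b_j$ is a constant multiple of $(\log\rho(\xi_j))^{-\theta}$, which is nonincreasing. Since $\log w\asymp j$ on $B_j$ for large $j$,
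\[
\kappa=\limsup_{j\to\infty}\frac{\log j}{\log\log\rho(\xi_j)} .
\]
If $\theta>\kappa'>\kappa$ then $b_j=O(j^{-\theta/\kappa'})$, which is summable. If $\theta<\kappa'<\kappa$ then $b_j\ge c\,j^{-\theta/\kappa'}$ for infinitely many $j$, and \eqref{norm} forces $\|\bb\|_*=\infty$. This proves the general statements.

For the first two costs of Example \ref{ex} we have $b_j\asymp j^{-\theta/\kappa}$, and the number of blocks meeting $[m,x_n]$ is $J_n\asymp(\log n)^\kappa$. Thus
\[
\|\bb_n\|_*\asymp\sum_{j\le J_n}\frac{j^{-\theta/\kappa}}{\sqrt{\log(j+1)}} .
\]
This is of order $1$ if $\theta>\kappa$, of order $\sqrt{\log\log n}$ if $\theta=\kappa$, and of order $(\log n)^{\kappa-\theta}/\sqrt{\log\log n}$ if $\theta<\kappa$. For the third cost $J_n\asymp\log\log n$. The sequence $\bb$ is then bounded, and it decays geometrically if $\theta>0$. So $\|\bb_n\|_*=O(v_n)$ in that case. Adding $v_n$ gives the stated rates. \qed

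\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:cost}}

The first inequality in (a) is convexity. The second follows by integrating $(\log\rho)'=1/w$ and using \eqref{wmon}. The third says that $\rho'(y)\le\rho'(x)$.

The same integration gives $\rho(x+m)\le e^{m/w(m)}\rho(x)$. Dividing by $w(x+m)\ge w(x)$ gives the rest of (b).

For (c), put $\bar w=2^jw(m)$, so that $\bar w/2\le w(s)<\bar w$ on $B_j$. If $-m\le t\le\bar w$, then (b) gives $\rho'(s-t)\le K\rho'(s)\le2K\rho(s)/\bar w$. This range contributes at most $2K(1+m/w(m))$. If $t>\bar w$, convexity and (a) give
\[
\rho'(s-t)\le\frac{\rho(s-t+\bar w)}{\bar w}\le\frac{\rho(s)}{\bar w}\,e^{-(t-\bar w)/\bar w}.
\]
This range contributes at most $1$. \qed

\subsection{Proof of Lemma \ref{lem:h}}

Let $P$ be a polynomial with $P'(0)=x\in\R$ and $|P(z)|\le\Lambda e^{x\operatorname{Re}z}$ on $|z|=T$. We claim that
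\begin{equation}\label{perron}
\Big|\frac1{2\pi\mathrm i}\int_{\Gamma_T}P(z)\frac{dz}{z^2}-x_+\Big|\le\frac\Lambda{2\pi T}\int_{-\pi/2}^{\pi/2}e^{-|x|T\cos\varphi}\,d\varphi\le\frac\Lambda{2T}\min\Big(1,\frac1{|x|T}\Big).
\end{equation}
For $x\le0$ the first inequality is immediate. For $x>0$, move the contour to the left half circle, which picks up the residue $x$. The second inequality follows from $\cos\varphi\ge1-2|\varphi|/\pi$. We shall also use $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, valid for all complex $z$.

(a) Apply \eqref{perron} to $P(z)=(1+z)^k(1-z)^{k'}$, with $x=k-k'$ and $\Lambda=\lambda$. Then use $1/T\le\sqrt{M+1}$.

(b) First keep the radius $T$ fixed. The change is then $\pm\frac1{2\pi\mathrm i}\int_{\Gamma_T}P(z)\,dz/z$. If $k>k'$, move the contour to the left, which picks up the residue $1$. In both cases the change is at most $1+\lambda/2$. Next replace $T$ by $T'=\sqrt{L/(M+2)}$. By Cauchy's theorem this adds integrals over two segments of the imaginary axis. On them the new polynomial has modulus at most $e^{(M+1)T^2/2}=\lambda$. They contribute at most $(\lambda/\pi)(1/T'-1/T)\le\lambda/(2\pi)$. The total is at most $2\lambda$.

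(c) We have $\E(1+z)^k(1-z)^{k'}=(1+\eta z)^M$. Apply \eqref{perron} to this polynomial, with $x=M\eta$ and $\Lambda=e^{M\eta^2T^2/2}\le e^{\eta^2L/2}$. If $M=0$ or $\eta^2L\le1$, the error is at most $\sqrt e/(2T)\le1/T$. Otherwise it is at most $\lambda(M+1)/(2LM|\eta|)\le\lambda$.

(d) For $M=0$ use (a). Let $M\ge1$. If $|k-k'-M\eta|\le M|\eta|/2$, then $k-k'$ has the sign of $\eta$, and (a) bounds the error by $4\lambda/|\eta|$. The opposite event has probability at most $4/(M\eta^2)$. On it the error is at most $\lambda\sqrt{M+1}+M\le3\lambda M$. The total is at most $16\lambda/\eta^2$.

For the function $(k-k')_+$, (a) and (b) are trivial, (c) follows from $\operatorname{Var}(k-k')\le M$, and the proof of (d) is unchanged. \qed

\subsection{Proof of Lemma \ref{lem:sel}}

Let $\|\cdot\|$ be either of the two norms, and write $u_j=b_{j,n}$ for $j\ge j_0$. Only finitely many $u_j$ are nonzero. Let $J$ be the set of $j\ge j_0$ such that $u_j>0$ and $u_k\le2^{(k-j)/2}u_j$ for all $k>j$.

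If $u_k>0$, any $j\ge k$ that maximizes $2^{-j/2}u_j$ belongs to $J$ and satisfies $u_k\le2^{-(j-k)/2}u_j$. Therefore
\[
u_k\le\sum_{d\ge0}2^{-d/2}u_{k+d}\one_{k+d\in J},\qquad\text{hence}\quad\|\mathbf u\|\le4\,\|(u_j)_{j\in J}\| .
\]
Fix an integer $H\ge5$ with $2^{H-1}>4/\varepsilon$. One residue class of $J$ modulo $H$ carries at least a fraction $1/H$ of the last norm. List its elements as $j_1<\dots<j_N$. Choose $z_l\in B_{j_l}$ with $z_l\le x_n$ and $\alpha_l\ge u_{j_l}/2$. Then $\|\ba\|\ge\|\mathbf u\|/(8H)$.

Let $d=j_{l+1}-j_l\ge H$. By the definition of the blocks, $w(z_{l+1})/w(z_l)\ge2^{d-1}>4/\varepsilon$. By Lemma \ref{lem:cost}(a), $\rho(z_{l+1})/\rho(z_l)$ is at least this ratio. Finally, since $j_l\in J$,
\[
\frac{S(z_{l+1})}{S(z_l)}=\Big(\frac{\alpha_{l+1}}{\alpha_l}\Big)^2\Big(\frac{\rho(z_l)}{\rho(z_{l+1})}\Big)^2\le4\cdot2^d\cdot2^{2-2d}=2^{4-d}\le\frac12 .
\]
This proves the lemma. \qed

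\begin{thebibliography}{99}

\bibitem{BF} P. Berthet and J.-C. Fort. Weak convergence of empirical Wasserstein type distances. arXiv:1911.02389, 2019.

\bibitem{BFK} P. Berthet, J.-C. Fort and T. Klein. A central limit theorem for Wasserstein type distances between two different laws. arXiv:1710.09763, 2017.

\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39:1012--1041, 2011.

\bibitem{CSS} S. Cambanis, G. Simons and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrsch. Verw. Gebiete} 36:285--294, 1976.

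\bibitem{dBGM} E. del Barrio, E. Gin\'e and C. Matr\'an. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27:1009--1071, 1999.

\bibitem{survey} E. del Barrio, A. Gonz\'alez-Sanz, J.-M. Loubes and D. Rodr\'iguez-V\'itores. Distributional limit theory for optimal transport. arXiv:2505.19104, 2025.

\bibitem{dBGL} E. del Barrio, P. Gordaliza and J.-M. Loubes. A central limit theorem for $L_p$ transportation cost on the real line with application to fairness assessment in machine learning. \emph{Inf. Inference} 8:817--849, 2019.

\bibitem{JHW} J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64:6672--6706, 2018.

\bibitem{KW} K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113:221--253, 1999.

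\bibitem{MNW} T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181, 2021.

\bibitem{NWR} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.

\bibitem{SH} T. Staudt and S. Hundrieser. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499, 2023.

\bibitem{Tran} B. T. Tran. Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740, 2026.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
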